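# Near-Optimal Dynamic Regret for Non-Stationary Dueling Bandits with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-stationary dueling bandits, a model of online learning to rank in which two rankers are compared in each round and the winner is drawn by passing their utility difference through a link function. For concave utilities whose maximizers have path length $C_T$, the best known dynamic regret over $T$ rounds is $O(T^{3/4}\sqrt{1+C_T})$. This bound is vacuous once $C_T$ reaches $\sqrt T$. We reduce it to $\widetilde O(\sqrt T+C_T^{1/3}T^{2/3})$ and prove that the new rate is minimax optimal in $T$ and $C_T$ up to logarithmic factors. On a $d$-dimensional ball, the bound is $\widetilde O(d^{3/2}\sqrt T+d^{5/6}C_T^{1/3}T^{2/3})$. Our method runs in polynomial time, knows neither $C_T$ nor the link, and needs neither smooth nor strongly concave utilities. Its main idea is to adapt the mean and covariance of a Gaussian distribution over rankers so that the nonlinearity of the link causes no harmful bias. A meta algorithm restarts this process when randomly launched challengers defeat it too often.

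**Keywords:** Online learning to rank · Dueling bandits · Dynamic regret · Minimax rates

## 1 Introduction

Search and recommendation systems seldom observe how useful a ranking is, but they can infer from clicks which of two rankings a user prefers. Online learning to rank (OL2R) is therefore often cast as a dueling bandits problem [22]. The arms are the parameter vectors of a ranking model, and each round yields one noisy comparison.

Since users' interests drift, S. Lu et al. [12] let the utility behind the comparisons change in every round, and measured the learner against the best ranker of each round. Their algorithm DM²L attains dynamic regret $O(T^{3/4}\sqrt{1+C_T})$ without knowing the path length $C_T$ of the best rankers. A recent reduction [13] extends this guarantee to general comparators, at the same rate. The rate has two weaknesses. It stays at $T^{3/4}$ when the best ranker never moves, and it becomes linear at $C_T=\sqrt T$, although $C_T$ can be of order $T$.

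Faster rates are known when utility values are observed [2, 11]. The methods behind them explore widely in directions of low curvature and rely on the convexity of the observed loss. A nonlinear link destroys this convexity. Nor can the link be inverted by repeating a duel, because it is unknown and the utility changes between repetitions.

We overcome this difficulty by using a property that every link preserves: moving a ranker towards the current maximizer never lowers its chance of winning. We design a second-order update whose expected progress is an average of derivatives along such moves, plus a term that is nonnegative by symmetry. The link only supplies nonnegative weights in this average. On top of this update we place a meta algorithm that decides when to restart. The resulting dynamic regret is $\widetilde O(\sqrt T+C_T^{1/3}T^{2/3})$, and we prove a lower bound of the same order, up to logarithms, which holds even if $C_T$ and the link are known. The same method also adapts to the number of switches and to the variation of the utilities.

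## 2 Related Work

Yue and Joachims [22] introduced continuous dueling bandits and gave an $O(T^{3/4})$ bound for dueling bandits gradient descent with a fixed utility. Kumagai [8] obtained $\widetilde O(\sqrt T)$ regret for a fixed utility that is smooth and strongly concave. Closest to our work is Theorem 2 of S. Lu et al. [12], whose regret measure we keep. Y. Lu et al. [13] proved the same dynamic rate against arbitrary comparator sequences, and faster static rates under smoothness or strong convexity. They integrate by parts before linearizing the link. We also integrate by parts, but never linearize.

With numerical feedback, Zhao et al. [24] studied the dynamic regret of gradient methods. Liu et al. [11] reached a path-length term of $\widetilde O(d^{5/3}C_T^{1/3}T^{2/3})$ with an algorithm that needs the path length and does not run in polynomial time. Our update descends from the bandit Newton methods of [9, 5, 2, 6], which now attain $\widetilde O(d^{3/2}\sqrt T)$ static regret, and it resembles natural evolution strategies [21]. Contracting the sampling distribution towards the comparator underlies the kernel method of Bubeck et al. [4] and the star-convex optimizer of Lee and Valiant [10]. He and Zhang [6] apply the divergence theorem to a field that points at a perturbed comparator. What we add is a correction to the mean update that makes a second-order argument of this kind valid under a link, together with an inequality that controls the saturation of the link.

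For finitely many arms, non-stationary dueling bandits are treated in [16, 7, 18]. Detecting change through randomly scheduled runs at many time scales is an idea from [1, 20, 19], which M. Zhang [23] recently used against oblivious adversaries. Our meta algorithm adapts this idea to duels between distributions.

## 3 Problem Setup

Rankers are identified with points of a set $\mathcal W\subseteq\mathbb R^d$. The utilities $v_1,\dots,v_T$ are arbitrary but fixed before play. In round $t$ the learner picks $w_t,w_t'\in\mathcal W$ and sees only the winner, where
$$\Pr(w\succ w'\mid t)=f_t(w,w')=\sigma(v_t(w)-v_t(w')).$$
Write $\mathbb B$ for the Euclidean unit ball and $\phi=2\sigma-1$. We assume the following.

- $\mathcal W$ is closed and convex, and $r\mathbb B\subseteq\mathcal W\subseteq R\mathbb B$. We put $\rho=R/r$.
- Each $v_t$ is concave and $L_v$-Lipschitz.
- The link $\sigma:\mathbb R\to[0,1]$ is nondecreasing and $L_\sigma$-Lipschitz, with $\sigma(s)+\sigma(-s)=1$. We put $L=L_\sigma L_v$.
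- For some $\kappa\ge1$ there is a concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ such that $\psi$ and $\phi-\psi$ are nondecreasing and $\phi\le\kappa\psi$.

The last condition holds with $\psi=\phi$ and $\kappa=1$ whenever $\sigma$ is concave on $[0,\infty)$, as the sigmoid and probit links are. This shape of the link, the concavity of the utility and the convexity of $\mathcal W$ belong to the model of [22]. They are not listed in [12], but enter through its Lemma 2, which is taken from [22]. Our condition also covers every link with $\sigma'(0)>0$ and an $L_2$-Lipschitz derivative: take $\psi(s)=\sigma'(0)\min\{s,\sigma'(0)/(2L_2)\}$ and $\kappa=\max\{2L_\sigma/\sigma'(0),\,2L_2/\sigma'(0)^2\}$.

The learner knows $\mathcal W,r,R,T,L$ and $\kappa$. Let $w_t^*$ maximize $v_t$, and let $C_T=\sum_{t=2}^T\|w_t^*-w_{t-1}^*\|$. As in [12], the dynamic regret is
$$\mathrm{DR}(T)=\sum_{t=1}^T\big(f_t(w_t^*,w_t)+f_t(w_t^*,w_t')-1\big).$$
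We define the *gap* of a ranker and the *cost* of a distribution $q$ on $\mathcal W$ by
$$G_t(w)=v_t(w_t^*)-v_t(w),\qquad \ell_t(q)=\mathbb E_{w\sim q}[\phi(G_t(w))]\in[0,1].$$
A duel between draws from $q$ and $q'$ has expected regret $(\ell_t(q)+\ell_t(q'))/2$.

## 4 Method

We begin with an expert algorithm for slowly moving maximizers, then remove this restriction with a meta algorithm, and close with a lower bound and extensions. Throughout,
$$Q=dT\rho(2+LR),\qquad \Lambda=k_0\ln Q,\qquad D=d\Lambda,\qquad \beta=\frac1{d\Lambda^2},$$
where $k_0$ is a sufficiently large absolute constant. In the theorems and proofs, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants that do not depend on $k_0$.

### 4.1 Dueling Bandits Covariance Adaptation

The expert, called Dueling Bandits Covariance Adaptation (DBCA), takes a horizon $n\le T$ and sets
$$\gamma=\min\Big\{1,\sqrt{\frac dn}\Big\},\qquad \varepsilon=\frac{d^{3/2}}{\sqrt n},\qquad \alpha=\min\Big\{1,\frac{\varepsilon}{LR}\Big\},\qquad \delta=\frac{\alpha r}{4\sqrt D}.$$
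It maintains a mean $\mu$ and a precision matrix $P$ with
$$\|\mu\|\le R,\qquad (2R)^{-2}\mathbf I\preceq P\preceq\delta^{-2}\mathbf I. \tag{1}$$
Its distribution $q$ is the law of the Euclidean projection $\Pi_{\mathcal W}[x]$ of $x\sim\mathcal N(\mu,P^{-1})$. We write $\operatorname{dist}(x)=\|x-\Pi_{\mathcal W}[x]\|$ and $\|x\|_P^2=x^\top Px$.

---

**Algorithm 1** DBCA($n$)

Start from $\mu=0$ and $P=(2R)^{-2}\mathbf I$. In each round in which the expert is *trained*:

1. Draw independent $u,u'\sim\mathcal N(0,\mathbf I)$. Put $x=\mu+P^{-1/2}u$ and $x'=\mu+P^{-1/2}u'$.
2. Duel $\Pi_{\mathcal W}[x]$ against $\Pi_{\mathcal W}[x']$.
3. If $x,x'\in\mathcal W$, set $y=1$ if $x$ lost and $y=-1$ if it won. Otherwise set $y=\operatorname{sign}(\operatorname{dist}(x)-\operatorname{dist}(x'))$.
4. If $\|u\|^2>D$, skip the remaining steps.
5. With $g=\big(1+\beta(d+1-\|u\|^2)\big)u$ and $H=uu^\top-\mathbf I$, compute
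$$\mu^+=\mu-\gamma yP^{-1/2}g,\qquad P^+=P^{1/2}(\mathbf I+2\gamma\beta yH)P^{1/2}.$$
6. Let $\mu$ be the projection of $\mu^+$ onto $R\mathbb B$ in the norm $\|\cdot\|_{P^+}$.
7. Let $P$ be $P^+$ with its eigenvalues clipped to $[(2R)^{-2},\delta^{-2}]$.

---

The matrix $P^+$ is positive definite because $\|2\gamma\beta yH\|\le2/\Lambda\le1/2$. The scalar factor in $g$ is the correction mentioned in Section 2. The upper bound on $P$ keeps the distribution wide enough to follow a moving target.

**Theorem 1.** *Let DBCA($n$) be started at the beginning of an interval $I$ with $|I|\le n$, and be trained in each round with probability $p$, independently of the past. Suppose that some fixed rankers $c_t\in\mathcal W$ satisfy*
$$L_\sigma\sum_{t\in I}G_t(c_t)\le d^{3/2}\sqrt n,\qquad \rho L\sum_{t,\,t+1\in I}\|c_{t+1}-c_t\|\le \frac{d^2}{\sqrt n}. \tag{2}$$
*Then, with probability at least $1-e^{-\Lambda/20}$, its distributions $q_t$ satisfy*
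$$\sum_{t\in I}\ell_t(q_t)\le B\sqrt n,\qquad\text{where } B=\kappa d^{3/2}\Lambda^4/p.$$

### 4.2 DBCA with Random Challengers

The learner cannot tell for how long (2) remains true. We therefore keep one expert, the *champion*, and occasionally test it against freshly started experts, the *challengers*. A challenger that wins clearly certifies that the champion has incurred a large cost. Costs are nonnegative, so these certificates add up, and enough of them contradict Theorem 1.

Set $J=\lfloor\log_2T\rfloor+1$ and $p=1/(2J+1)$, take $B$ from Theorem 1, and let $\theta_n=pB\sqrt n$.

---

**Algorithm 2** Meta algorithm

Set $N=1$, and repeat the following *phase* until $T$ rounds have been played.

1. Create a champion DBCA($N$) and set the number of alarms to zero.
2. For $k=0,\dots,N-1$, play one round as follows.
   - (a) For each level $j$ such that $n=2^j\le N$ divides $k$, discard the level-$j$ challenger, if any. Then, with probability $\sqrt{n/N}$, launch a new level-$j$ challenger DBCA($n$) with score $0$.
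   - (b) Perform one of $2J+1$ tasks, chosen uniformly: train the champion, or train or test the challenger of some level $j\in\{0,\dots,J-1\}$. A test duels independent draws from the challenger and the champion, and adds $1$ to the score if the challenger wins and $-1$ otherwise. If the required challenger is absent, duel two draws from the champion and update nothing.
   - (c) If a challenger with horizon $n$ has score at least $4\theta_n$, count an alarm and discard it. If its score is at most $-4\theta_n$, discard it without an alarm.
   - (d) If there are at least $\Lambda$ alarms, *abort* the phase.
3. Discard all experts. Set $N=1$ if the phase was aborted, and double $N$ otherwise.

---

Call an interval $I$ *calm* if there are $c_t\in\mathcal W$ with
$$L_\sigma\max_{t\in I}G_t(c_t)\le \frac{d^{3/2}}{\sqrt{|I|}},\qquad \rho L\sum_{t,\,t+1\in I}\|c_{t+1}-c_t\|\le \frac{d^2}{\sqrt{|I|}}.$$
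Single rounds are calm, and so are subintervals of calm intervals. Our main result follows.

**Theorem 2.** *For every partition of $\{1,\dots,T\}$ into calm intervals $I_1,I_2,\dots$, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{DR}(T)]\le O(\kappa^3\Lambda^6)\,d^{3/2}\sum_i\sqrt{|I_i|}. \tag{3}$$
*In particular, with $\bar\rho=\min\{\rho,\sqrt d\}$,*
$$\mathbb E[\mathrm{DR}(T)]\le O(\kappa^3\Lambda^6)\Big(d^{3/2}\sqrt T+d^{5/6}(\bar\rho LC_T)^{1/3}T^{2/3}\Big). \tag{4}$$

*Remark 1.* For fixed problem constants, (4) improves on $T^{3/4}\sqrt{1+C_T}$ by a power of $T$ for every $C_T$. The average regret vanishes for $C_T=o(T/\ln^{18}T)$, whereas [12, 13] need $C_T=o(\sqrt T)$. If the dimension is tracked as well, then on the unit ball (4) is at most the bound $\sqrt d\,T^{3/4}\sqrt{1+C_T}$ of [12], up to logarithms, once $T\ge d^4$. The bound does not involve the smallest slope of the link, which for the sigmoid is exponentially small in $L_vR$.

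*Remark 2.* At most one expert is updated per round. A round thus needs two projections onto $\mathcal W$, at most one eigendecomposition, and a one-dimensional root search for Step 6. The memory is $O(d^2J)$.

### 4.3 Optimality and Extensions

The exponents of $T$ and $C_T$ in (4) cannot be lowered.

**Theorem 3.** *Let $\mathcal W=\mathbb B$, let $\sigma$ be the sigmoid function, and let $C\ge0$. For every learner, even one that knows $\sigma$ and $C$, there are concave $1$-Lipschitz utilities with $C_T\le C$ and*
$$\mathbb E[\mathrm{DR}(T)]=\Omega\big(\min\{T,\ d\sqrt T+d^{2/3}C^{1/3}T^{2/3}\}\big).$$

Since (3) holds for all calm partitions, other measures of non-stationarity need no retuning. Let $S_T-1$ be the number of times $w_t^*$ changes, and let $\mathcal V_T=\sum_{t=2}^T\|v_t-v_{t-1}\|_\infty$.

**Corollary 1.** *Algorithm 2 also satisfies*
$$\mathbb E[\mathrm{DR}(T)]\le O(\kappa^3\Lambda^6)\min\Big\{d^{3/2}\sqrt{S_TT},\ \ d^{3/2}\sqrt T+d(L_\sigma\mathcal V_T)^{1/3}T^{2/3}\Big\}.$$

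## 5 Analysis

We prove the three theorems in order. Corollary 1 is proved with Theorem 2.

### 5.1 Proof of Theorem 1

Let $u,u'$ be independent standard Gaussian vectors and let $h:\mathbb R^d\to\mathbb R$ be Lipschitz. We use four known facts.

- *Gaussian integration by parts.* For a polynomial vector field $V$,
$$\mathbb E\big[h(u)(\langle u,V(u)\rangle-\operatorname{div}V(u))\big]=\mathbb E\langle\nabla h(u),V(u)\rangle. \tag{5}$$
- *Chain rule.* If $\omega$ is bounded and Borel and $\bar\omega(s)=\int_0^s\omega$, then $\nabla(\bar\omega\circ h)=\omega(h)\nabla h$ almost everywhere.
- *Pisier's inequality* [14]. $\mathbb E|h(u)-h(u')|\le\sqrt{\pi/2}\,\mathbb E\|\nabla h(u)\|$.
- *Ball's theorem* [3]. A convex body has Gaussian surface area at most $4d^{1/4}$. By the coarea formula, the distance from $u$ to the body therefore has density at most $4d^{1/4}$ on $(0,\infty)$.

Our first lemma shows that duels stay informative even when the link is flat outside a window $(-b,b)$.

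**Lemma 1.** *Let $F:\mathbb R^d\to[0,\infty)$ be convex and Lipschitz, and abbreviate $F=F(u)$, $F'=F(u')$. For an even, bounded Borel function $\omega\ge0$, define*
$$\mathcal J(\omega)=\mathbb E\big[\omega(F-F')\big(F/2+\langle\nabla F(u),u\rangle\big)\big].$$
*Then $\mathcal J(\omega)\ge0$. Moreover, for every $b>0$,*
$$\mathbb E\min\{F,b\}\le O\big(\ln(e+\mathbb EF/b)\big)\,\mathcal J(\mathbb I_{(-b,b)}).$$

*Proof.* Write $\mathcal J(\omega)=\Gamma/2+\Xi$, where $\Gamma=\mathbb E[\omega(F-F')F]\ge0$ and $\Xi=\mathbb E[\omega(F-F')\langle\nabla F(u),u\rangle]$. Conditioning on $u'$ and applying (5) to the constant field $u'$ gives
$$\mathbb E[\omega(F-F')\langle\nabla F(u),u'\rangle]=\mathbb E[\bar\omega(F-F')\langle u,u'\rangle]=0,$$
since $\bar\omega$ is odd and $u,u'$ are exchangeable. By convexity and symmetry,
$$\Xi=\mathbb E[\omega(F-F')\langle\nabla F(u),u-u'\rangle]\ge\mathbb E[\omega(F-F')(F-F')]=0.$$
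This proves the first claim. For the second, rescale so that $b=1$ and take $\omega=\mathbb I_{(-1,1)}$.

*Case 1: $\Pr(F\ge1/2)\ge1/8$.* Let $m=\lceil32\,\mathbb EF\rceil$ and $p_k=\Pr(k/2\le F<(k+1)/2)$. Markov's inequality gives $\sum_{k=1}^mp_k\ge1/16$. By Cauchy–Schwarz,
$$\Gamma\ge\sum_{k=1}^m\frac k2\,p_k^2\ge\frac1{512(1+\ln m)}.$$
This suffices because $\mathbb E\min\{F,1\}\le1$.

*Case 2: $\Pr(F\ge1/2)<1/8$.* For any point $\xi$, convexity gives a half-space with $\xi$ on its boundary on which $F\ge F(\xi)$. Hence $\Pr(F\ge F(0))\ge1/2$. If $\|\xi\|\le1$, the half-space has probability at least $\Pr(\mathcal N(0,1)\ge1)>1/8$, so $F<1/2$ on $\mathbb B$.

The weight $\Pr(|F-F'|<1\mid u)$ is at least $7/8$ on $\{F<1\}$. Since $\Pr(F(0)\le F<1/2)\ge3/8$, we obtain
$$\mathbb E[F\,\mathbb I_{\{F<1\}}]\le\tfrac87\Gamma,\qquad F(0)\le4\Gamma.$$
If $F(u)>1/2$, then $\langle\nabla F(u),u-\xi\rangle\ge0$ for all $\xi\in\mathbb B$, that is, $\langle\nabla F(u),u\rangle\ge\|\nabla F(u)\|$. In all cases $\langle\nabla F(u),u\rangle\ge-F(0)$. For $h=\min\{\max\{F,1/2\},1\}$, these facts give
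$$\Xi\ge\tfrac78\,\mathbb E\|\nabla h\|-4\Gamma.$$
On the other hand, $\mathbb E|h(u)-h(u')|\ge\frac78\Pr(F\ge1)$. Pisier's inequality now yields $\Pr(F\ge1)\le2(\Xi+4\Gamma)$. Altogether, $\mathbb E\min\{F,1\}\le20\,\mathcal J(\omega)$. ∎

Next we introduce a potential. For $c\in\mathcal W$, put $\hat c=(1-\alpha)c$ and
$$\Phi(\mu,P;c)=\frac12\|\hat c-\mu\|_P^2+\frac1\beta\big(\operatorname{tr}(\delta^2P)-\ln\det(\delta^2P)\big).$$
Both terms are nonnegative. The next two lemmas concern one training step from a state that satisfies (1) and $\Phi(\mu,P;c)\le M:=d^2\Lambda^3$. Let $z=P^{1/2}(\hat c-\mu)$, so that $\|z\|^2\le2M$, and define
$$\Psi=\langle z,g\rangle+\beta z^\top Hz-2\operatorname{tr}\big((\mathbf I-\delta^2P)H\big),\qquad \mathcal G=\big\{\|u\|^2\le D,\ \beta|\langle z,u\rangle|\le\tfrac12\big\}.$$
As $\beta^2\|z\|^2\le2/\Lambda$, Gaussian tail bounds give
$$\Pr(\mathcal G^c)\le2de^{-\Lambda/2}+2e^{-\Lambda/16}\le4de^{-\Lambda/16}. \tag{6}$$

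**Lemma 2.** *On $\mathcal G$, we have $|\Psi|\le2/\beta$, and the step increases $\Phi(\cdot,\cdot\,;c)$ by at most $\gamma y\Psi+6\gamma^2D$.*

*Proof.* On $\mathcal G$, the vector $g$ is $u$ times a scalar in $[0,2]$. The three terms of $\Psi$ are then at most $1/\beta$, $1/(4\beta)+2D$ and $2D$ in absolute value. Since $\beta D=1/\Lambda$, the first claim follows.

Let $A=2\gamma\beta yH$. As $\|A\|\le1/2$, we have $-\ln\det(\mathbf I+A)\le-\operatorname{tr}A+\|A\|_F^2$. Also,
$$\|\hat c-\mu^+\|_{P^+}^2=(z+\gamma yg)^\top(\mathbf I+A)(z+\gamma yg).$$
Expanding, we get
$$\Phi(\mu^+,P^+;c)-\Phi(\mu,P;c)\le\gamma y\Psi+\gamma y\,g^\top Az+\frac{\gamma^2}2g^\top(\mathbf I+A)g+\frac{\|A\|_F^2}\beta.$$
Because $Hu=(\|u\|^2-1)u$ and $\|H\|_F^2\le2D^2$, the last three terms are at most $2\gamma^2D$, $3\gamma^2D$ and $\gamma^2D$.

Step 6 does not increase $\Phi$, since $\hat c\in R\mathbb B$. For Step 7, work in an eigenbasis of $P^+$. An eigenvalue $\lambda$ contributes $\lambda s^2/2+(\delta^2\lambda-\ln(\delta^2\lambda))/\beta$, where $s\in[-2R,2R]$ is the matching coordinate of $\hat c$ minus the new mean. The derivative in $\lambda$ is $s^2/2+(\delta^2-1/\lambda)/\beta$. It is nonnegative for $\lambda\ge\delta^{-2}$, and nonpositive for $\lambda\le(2R)^{-2}$ because $\delta\le R$. Thus clipping does not increase $\Phi$ either. ∎

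The following lemma is the central step.

**Lemma 3.** *If the step takes place in round $t$ and $q$ is the expert's distribution, then*
$$\mathbb E[y\Psi\,\mathbb I_{\mathcal G}]\le-\frac{\ell_t(q)}{\kappa\Lambda}+3L_\sigma G_t(c)+10\varepsilon.$$

*Proof.* We drop the index $t$.

*Step 1: extension beyond $\mathcal W$.* Set $\bar G=2RL_v$, $\tau=\beta\delta/(64dT)$ and $K=(2\bar G+1/L_\sigma)/\tau\ge L_v$. The function
$$\tilde G(x)=\min_{w\in\mathcal W}\{G(w)+K\|x-w\|\}$$
is convex and $K$-Lipschitz, equals $G$ on $\mathcal W$, and satisfies
$$\tilde G(x)\ge G(\Pi_{\mathcal W}[x]),\qquad 0\le\tilde G(x)-K\operatorname{dist}(x)\le\bar G. \tag{7}$$
Let $\tilde\phi$ be the odd function that equals $\phi$ on $[0,\bar G]$ and $\min\{1,\phi(\bar G)+2L_\sigma(s-\bar G)\}$ at $s>\bar G$. Put $F(u)=\tilde G(\mu+P^{-1/2}u)$.

The identity $\mathbb E[y\mid u,u']=\tilde\phi(F-F')$ holds if $x,x'\in\mathcal W$. By (7), it also holds if $|\operatorname{dist}(x)-\operatorname{dist}(x')|>\tau$. Now $x$ is distributed as an $\mathcal N(0,\delta^2\mathbf I)$ vector plus an independent vector. So Ball's theorem and the symmetry between $x$ and $x'$ bound the probability of the remaining case by $16d^{1/4}\tau/\delta$. With $|\Psi|\le2/\beta$ on $\mathcal G$, we conclude that
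$$\mathbb E[y\Psi\,\mathbb I_{\mathcal G}]\le\mathbb E[\tilde\phi(F-F')\Psi\,\mathbb I_{\mathcal G}]+1/T. \tag{8}$$

On $[0,\infty)$, the function $\psi(\min\{s,\bar G\})$ is concave, nondecreasing and $2L_\sigma$-Lipschitz. It therefore equals $\int\min\{s,b\}\,\nu(db)$ for a measure $\nu$ on $(0,\bar G]$ of mass at most $2L_\sigma$. Since $\phi-\psi$ is nondecreasing, $\tilde\phi'$ has an even Borel version $\omega$ with
$$\int\mathbb I_{(-b,b)}(s)\,\nu(db)\le\omega(s)\le2L_\sigma\quad\text{for all }s. \tag{9}$$

*Step 2: integration by parts.* Let $a=1+\beta\langle z,u\rangle$ and
$$V(u)=a(z-u)+2\delta^2Pu-u.$$
Then
$$\begin{aligned}\langle u,V\rangle&=a(\langle z,u\rangle-\|u\|^2)+2\delta^2u^\top Pu-\|u\|^2,\\ \operatorname{div}V&=\beta\langle z,z-u\rangle-ad+2\delta^2\operatorname{tr}P-d.\end{aligned}$$
Subtracting gives $\langle u,V\rangle-\operatorname{div}V=\Psi$. The factor in $g$ was chosen to make this identity exact. By (5), applied conditionally on $u'$,
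$$\mathbb E[\tilde\phi(F-F')\Psi]=\mathbb E[\omega(F-F')\langle\nabla F,V\rangle]=-\mathcal J(\omega)+\mathbb E[\omega(F-F')Y], \tag{10}$$
where
$$Y=\big\langle\nabla\tilde G(x),\ a(\hat c-x)+2\delta^2P^{1/2}u\big\rangle+\tilde G(x)/2.$$

On $\mathcal G$ we have $a\in[1/2,3/2]$, and the point $\bar c=\hat c+2\delta^2P^{1/2}u/a$ is within $4\delta\sqrt D=\alpha r$ of $\hat c$. Hence $\bar c\in\mathcal W$ and $\|\bar c-c\|\le2\alpha R$. By convexity and $\tilde G\ge0$,
$$Y\le a\big(G(\bar c)-\tilde G(x)\big)+\tilde G(x)/2\le\tfrac32G(\bar c).$$
Using $0\le\omega\le2L_\sigma$ and $\alpha LR\le\varepsilon$, we get
$$\omega(F-F')Y\le3L_\sigma G(c)+6\varepsilon\quad\text{on }\mathcal G. \tag{11}$$

*Step 3: the tails.* Call a quantity *moderate* if it is at most $(Q\Lambda)^{O(1)}$. Since $R/\delta\le4Q\sqrt\Lambda$, the number $L_\sigma KR=(4LR+1)R/\tau$ is moderate. By (1), each of $F/K$, $\|\hat c-x\|$ and $\|2\delta^2P^{1/2}u\|$ is at most $2R(1+\|u\|)$. So $L_\sigma\mathbb EF$, $L_\sigma^2\mathbb EY^2$ and $\mathbb E\Psi^2$ are moderate.

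For large $k_0$, Cauchy–Schwarz and (6) then bound both $\mathbb E[|\Psi|\mathbb I_{\mathcal G^c}]$ and $2L_\sigma\mathbb E[|Y|\mathbb I_{\mathcal G^c}]$ by $1/T$. Together with (8), (10) and (11), this gives
$$\mathbb E[y\Psi\,\mathbb I_{\mathcal G}]\le-\mathcal J(\omega)+3L_\sigma G(c)+6\varepsilon+3/T. \tag{12}$$

*Step 4: from $\mathcal J$ to the cost.* For $b\ge1/(2L_\sigma T)$ the ratio $\mathbb EF/b$ is moderate, so Lemma 1 gives $\mathbb E\min\{F,b\}\le\Lambda\mathcal J(\mathbb I_{(-b,b)})$ for large $k_0$. Smaller $b$ contribute at most $1/T$ to $\int\mathbb E\min\{F,b\}\,\nu(db)$. Since $\mathcal J$ is linear and nonnegative, (9) and (7) imply
$$\Lambda\mathcal J(\omega)\ge\Lambda\int\mathcal J(\mathbb I_{(-b,b)})\,\nu(db)\ge\mathbb E\,\psi(\min\{F,\bar G\})-\frac1T\ge\frac{\ell(q)}\kappa-\frac1T.$$
Insert this into (12) and use $1/T\le\varepsilon$. ∎

We can now prove Theorem 1. If $n<d$, the claim follows from $\ell_t\le1$, so assume $\gamma=\sqrt{d/n}$. Number the rounds of $I$ as $1,\dots,m$ and put $c_{m+1}=c_m$. In rounds without training, draw $u_t$ anyway and set $y_t=0$. Define
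$$\Phi_t=\Phi(\mu_t,P_t;c_t),\qquad \zeta_t=\gamma y_t\Psi_t\,\mathbb I_{\mathcal G_t}\mathbb I_{\{\Phi_t\le M\}}.$$
For large $k_0$,
$$\Phi_1\le1+\frac d\beta\big(1+2\ln(8Q\sqrt\Lambda)\big)\le M/2.$$

Let $\mathbb E_k$ denote expectation given the history before round $k$. Since $|\zeta_t|\le2\gamma/\beta$, the maximal Azuma–Hoeffding inequality and (6) show that, except with probability $e^{-\Lambda/2}+4dTe^{-\Lambda/16}\le e^{-\Lambda/20}$, the following hold for all $t\le m$:

- $\sum_{k\le t}(\zeta_k-\mathbb E_k\zeta_k)\le(2\gamma/\beta)\sqrt{n\Lambda}=2d^{3/2}\Lambda^{5/2}$;
- $\mathcal G_t$ occurs if $\Phi_t\le M$.

On this event, suppose inductively that $\Phi_1,\dots,\Phi_t\le M$. For $k\le t$, Lemma 2 gives
$$\Phi(\mu_{k+1},P_{k+1};c_k)\le\Phi_k+\zeta_k+6\gamma^2D\le2M.$$
By (1), replacing $c_k$ with $c_{k+1}$ adds at most $2\sqrt M\Delta_k+\Delta_k^2/2$, where $\Delta_k=\|\hat c_{k+1}-\hat c_k\|/\delta$. If $\alpha=1$, every $\Delta_k$ is zero. Otherwise $\delta=\varepsilon/(4\rho L\sqrt D)$, and (2) gives $\sum_k\Delta_k\le4d\sqrt\Lambda$. These additions thus total $O(d^2\Lambda^2)$.

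The terms $6\gamma^2D$ total at most $6d^2\Lambda$. By Lemma 3 and (2),
$$\sum_{k\le t}\mathbb E_k\zeta_k\le-\frac{\gamma p}{\kappa\Lambda}\sum_{k\le t}\ell_k(q_k)+13d^2.$$
Summing all contributions, we find for large $k_0$ that
$$\Phi_{t+1}+\frac{\gamma p}{\kappa\Lambda}\sum_{k\le t}\ell_k(q_k)\le\frac M2+O(d^2\Lambda^{5/2})\le M.$$
This closes the induction. At $t=m$, it bounds the total cost by $\kappa\Lambda M/(\gamma p)=B\sqrt n$. ∎

### 5.2 Proof of Theorem 2

We first relate tests to costs. For all $a,b\ge0$,
$$\phi(a)/\kappa-2\phi(b)\le\phi(a-b)\le2\phi(a)-\phi(b)/\kappa. \tag{13}$$
Indeed, if $a\ge b$, subadditivity of $\psi$ gives $\phi(a-b)\ge\psi(a)-\psi(b)\ge\phi(a)/\kappa-\phi(b)$. If $a<b$, then $\phi(a-b)\ge-\phi(b)\ge\phi(a)-2\phi(b)$. The upper bound follows because $\phi$ is odd.

Fix a calm partition $(I_i)$. An *episode* is a sequence of phases that starts with $N=1$ and ends at the next abort or at round $T$. At level $j$, the $N$ scheduled rounds of a phase split into *blocks* of length $n=2^j$. A block is *selected* if its launch coin succeeds.

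At the start of a phase, condition on the past and draw in advance all launch coins, all tasks, and all randomness of the champion's training duels. This defines the champion on all scheduled rounds up to $T$, even after an abort. Challengers never affect its updates, so **its trajectory is independent of the launch coins**. Let $\mathcal L^0(Z)$ be its total cost on a set $Z$ of rounds. Likewise, we continue each challenger virtually to the end of its block when applying Theorem 1.

**Lemma 4.** *With probability at least $1-1/T$, all of the following hold.*

*(a) A challenger with horizon $n$ that is alive on the rounds $Z$ has total cost at most $2\kappa\mathcal L^0(Z)+6\kappa B\sqrt n$ on $Z$.*

*(b) No episode that ends with an abort is calm.*

*(c) A phase with horizon $N$ that occupies the rounds $Z$ satisfies*
$$\mathcal L^0(Z)\le1+49\kappa B\sum_i\sqrt{|I_i\cap Z|}+20\kappa B\Lambda\sqrt N.$$

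*Proof.* Below we exclude two events per challenger and three per phase. Each has probability at most $e^{-\Lambda/20}$ given the history at the creation of that challenger or phase. There are at most $TJ$ challengers and $T$ phases, so the excluded probability is at most $1/T$ for large $k_0$.

(a) At any time in a challenger's life, let $S$ be its score, and let $\mathcal L^1$ and $\mathcal L^0$ be its cost and the champion's cost since the launch. The increment of $S$ in round $t$ has conditional mean $p\,\mathbb E\phi(G_t(w^0)-G_t(w^1))$, where $w^0$ and $w^1$ are drawn from the champion and the challenger. By (13), Azuma–Hoeffding and $\sqrt{n\Lambda}\le\theta_n$, we may assume that at all times
$$p(\mathcal L^0/\kappa-2\mathcal L^1)-\theta_n\le S\le p(2\mathcal L^0-\mathcal L^1/\kappa)+\theta_n. \tag{14}$$
If the block is calm, Theorem 1 lets us also assume $\mathcal L^1\le B\sqrt n$. The discarding rule ensures $S\ge-4\theta_n-1\ge-5\theta_n$, and (a) follows from the upper bound in (14).

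(b) Consider a phase with horizon $N$ that starts at $t_0$. Its episode started at $s=t_0-N+1$. If $[s,t_0]$ is not calm, neither is the episode. Otherwise let $t_1\le T$ be the last scheduled round of the phase for which $[s,t_1]$ is calm. This interval has length at least $N$, so (2) holds on $[t_0,t_1]$ with $n=N$. By Theorem 1, we may assume $\mathcal L^0([t_0,t_1])\le B\sqrt N$.

Call a block $Z$ of length $n$ *heavy* if $\mathcal L^0(Z\cap[t_0,t_1])\ge B\sqrt n$. Each level has at most $\sqrt{N/n}$ heavy blocks. Given the champion's trajectory, the number of selected heavy blocks is thus a sum of independent indicators with mean at most $J$. It is below $\Lambda$ except with probability $e^{2J-\Lambda}$.

By (14), every alarm up to time $t_1$ comes from a selected heavy block. Hence the phase is not aborted at or before $t_1$, which proves (b).

(c) Call a block of length $n$ *bad* if it lies inside some $I_i$ and the champion's cost on it exceeds $7\kappa B\sqrt n$. Such a block is calm, so (14) gives
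$$S\ge p\mathcal L^0/\kappa-3\theta_n$$
for a challenger launched on it. This challenger is never discarded for a low score. If the phase lasts to the end of the block, it raises an alarm by then.

Let $m_t$ be the sum of $\sqrt{|Z|/N}$ over the bad blocks $Z\subseteq[t_0,t]$. The first $t$ with $m_t\ge2\Lambda$, if there is one, is determined by the champion's trajectory. By Chernoff's bound, except with probability $e^{-\Lambda/4}$, at least $\Lambda$ of the bad blocks up to that time are selected. Fewer than $\Lambda$ alarms occur before the last round $t_2$ of the phase, so $m_{t_2-1}<2\Lambda$.

Every block $Z$ inside some $I_i$ satisfies
$$\mathcal L^0(Z)\le7\kappa B\Big(\sqrt{|Z|}+\sqrt2\sum_{\text{bad }Z'\subseteq Z}\sqrt{|Z'|}\Big). \tag{15}$$
This is clear if $Z$ is not bad, which includes $|Z|=1$. For bad $Z$, it follows by induction on adding the bounds for the two halves.

Finally, split each $I_i\cap[t_0,t_2-1]$ into blocks, with at most two per level. The square roots of their lengths sum to at most $7\sqrt{|I_i\cap[t_0,t_2]|}$. Summing (15), using $m_{t_2-1}<2\Lambda$, and adding $1$ for round $t_2$ proves (c). ∎

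Let $\mathcal E$ be the event of Lemma 4, let $\Sigma=\sum_i\sqrt{|I_i|}$, and let $U$ be the sum of $\sqrt N$ over all phases. An episode of length $m$ has horizons $1,2,4,\dots$ not exceeding $m$. It therefore has at most $J$ phases and contributes at most $4\sqrt m$ to $U$. In particular, $U\le4T$ always.

On $\mathcal E$, part (b) shows that every episode meeting $I_i$ contains an endpoint of $I_i$. So each $I_i$ meets at most two episodes and at most $2J$ phases. Hence $U\le8\Sigma$ on $\mathcal E$, and $\mathbb EU\le12\Sigma$. By part (c), the total cost $\mathcal L$ of all champions is $O(\kappa B\Lambda\Sigma)$ on $\mathcal E$.

Given the history before the task is drawn, the expected regret of a round is at most $1$. It is also at most the champion's cost plus $2p$ times the total cost of the living challengers. At most $J$ challengers are alive at once, so on $\mathcal E$ part (a) bounds the sum of these conditional expectations by
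$$(1+4pJ\kappa)\mathcal L+12p\kappa B\sum_{\text{challengers}}\sqrt n.$$
In each phase, each level contributes at most $(N/n)\sqrt{n/N}\sqrt n=\sqrt N$ in expectation to the last sum. Its expectation is thus at most $J\,\mathbb EU$. Since $pJ\le1/2$ and $B\le\kappa d^{3/2}\Lambda^5$,
$$\mathbb E[\mathrm{DR}(T)]\le T\Pr(\mathcal E^c)+O(\kappa^2B\Lambda\Sigma)=O(\kappa^3\Lambda^6d^{3/2}\Sigma),$$
which is (3).

It remains to choose the partition. Suppose that $a_2,\dots,a_T\ge0$ and $A>0$ are such that $I=[s,s']$ is calm whenever $\sqrt{|I|}\sum_{t=s+1}^{s'}a_t\le A$. Cut the horizon from left to right into maximal intervals satisfying this inequality. Every interval but the last has $\sqrt{2|I|}\,a(I)>A$, where $a(I)=\sum_{t=s+1}^{s'+1}a_t$. Hence $\sqrt{|I|}\le|I|^{2/3}(\sqrt2\,a(I)/A)^{1/3}$, and Hölder's inequality gives
$$\Sigma\le\sqrt T+T^{2/3}\Big(\frac{\sqrt2}A\sum_{t=2}^Ta_t\Big)^{1/3}. \tag{16}$$
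Take $a_t=L\|w_t^*-w_{t-1}^*\|$. The choice $c_t=w_t^*$ allows $A=d^2/\rho$, and the choice $c_t=w_s^*$ allows $A=d^{3/2}$. The larger value is $d^2/\bar\rho$, and with it (3) and (16) give (4). ∎

For Corollary 1, note that $G_t(w_s^*)\le2\|v_t-v_s\|_\infty$. So (16) applies with $a_t=2L_\sigma\|v_t-v_{t-1}\|_\infty$ and $A=d^{3/2}$. Also, the $S_T$ maximal intervals on which $w_t^*$ is constant are calm, and for them $\Sigma\le\sqrt{S_TT}$. ∎

### 5.3 Proof of Theorem 3

We use a hypercube argument in the style of Shamir [17]. Fix an integer $n\ge1$ and let $\eta=\min\{1,d/(6\sqrt n)\}$. Divide the horizon into segments of length $n$, the last possibly shorter. For each segment, draw $\xi$ independently and uniformly from $\{\pm\eta/\sqrt d\}^d$, and use the utility $-h_\xi$, where
$$h_\xi(w)=\sqrt{\eta^2+\|w-\xi\|^2}.$$
This utility is concave, $1$-Lipschitz and maximized at $\xi\in\mathbb B$. Thus $C_T\le2\eta(\lceil T/n\rceil-1)$.

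Let $\xi^i$ be $\xi$ with coordinate $i$ negated. We have $|h_\xi(w)^2-h_{\xi^i}(w)^2|=4\eta|w_i|/\sqrt d$ and $\|w\|^2\le2h_\xi(w)^2$. Therefore
$$\sum_{i=1}^d\big(h_\xi(w)-h_{\xi^i}(w)\big)^2\le32\eta^2/d.$$
The Kullback–Leibler divergence between Bernoulli laws with means $\sigma(s)$ and $\sigma(s')$ is at most $(s-s')^2/8$. Condition on the history before a segment, and let $\mathbb P_\xi$ be the law of the interaction within it. The chain rule for divergences gives
$$\frac1d\sum_{i=1}^d\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^i})\le\frac{16n\eta^2}{d^2}\le\frac12.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

For a ranker $w$ played in the segment, let $\chi$ be the fraction of coordinates with $w_i\xi_i\le0$. Pairing $\xi$ with $\xi^i$ shows that $\mathbb E\chi\ge1/4$. The gap of $w$ is at least $\eta(\sqrt{1+\chi}-1)\ge0.4\eta\chi$, and $\sigma(s)-1/2\ge s/5$ on $[0,1]$. Counting both rankers, the expected regret is at least $\eta T/25$. Some realization of the utilities forces at least this much.

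The choice $n=T$ gives $C_T=0$ and regret $\Omega(\min\{T,d\sqrt T\})$. For $C>0$, the choice $n=\lceil(dT/C)^{2/3}\rceil$ gives $C_T\le dT/(3n^{3/2})\le C$. Here either $n=1$ and $\eta\ge1/6$, or $n\le2(dT/C)^{2/3}$ and $\eta\ge\min\{1,d^{2/3}(C/T)^{1/3}/9\}$. Taking the better of the two choices proves the theorem. ∎

## 6 Conclusion and Future Work

We have shown that, for fixed dimension and problem constants, the minimax dynamic regret of non-stationary dueling bandits with concave utilities is $\widetilde\Theta(\sqrt T+C_T^{1/3}T^{2/3})$. One polynomial-time method attains this rate without knowing the path length or the link.

The dependence on the dimension remains open. On the ball, the two terms of our upper bound exceed those of the lower bound by $d^{1/2}$ and $d^{1/6}$, and the constructions of [15] may help to narrow these gaps. Our analysis is also specific to the per-round maximizers and does not cover the arbitrary comparators of [13]. Finally, the logarithmic factors are large and we have run no experiments, so the value of the method on real ranking data has yet to be tested.
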